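# Structure Adaptive Tracking for Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Many bandit algorithms compute a distribution over the $K$ arms in each round and use a *tracking* rule to turn it into a pull. The usual rules treat the arms one by one. Their error on aggregate quantities, such as the design matrix, can then be linear in $K$ even in dimension one. We ask how well a rule can track when it knows the structure.

We answer for every finite set of feature vectors and every norm, against an adaptive opponent and over an unbounded horizon. Up to a factor $O(\ln K)$ and the size of one step, the optimal error equals an anisotropic Cheeger constant of the unit ball. In particular, it is at most a constant times a product of two Gaussian widths.

Lower bounds based on mixed volumes give sharp worst-case rates. For linear bandits in $\mathbb R^d$ with $K\ge 81d^3$ arms, the optimal operator norm error is $\Theta(\sqrt{d\min\{d,\ln K\}})$. A head start of $\Theta(d^2)$ pulls is sufficient, and in general necessary, for the realised design to dominate the fractional one forever. In every $n$-dimensional normed space, the worst-case error lies between $n-1$ and $n$.

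## 1. Introduction

Asymptotically optimal bandit algorithms are often built from a lower bound. The bound prescribes how to divide the pulls among the arms, and the algorithm learns that division as it goes. Its output in round $t$ is a probability vector $w_t$, whereas it has to pull a single arm. The standard remedy, due to Garivier & Kaufmann (2016), is C-Tracking: pull the arm whose count lags furthest behind $\sum_{s\le t}w_s$.

Degenne, Shao & Koolen (2020) use this rule in algorithms that adapt to a known structure on the means. They prove that no count ever lags by more than $\sum_{j=2}^K 1/j\le \ln K$, and that no rule improves this constant. Their regret analysis, however, needs to control the total information gathered against each alternative instance. This is a weighted sum of counts, on which they lose a term of order $K\ln K$.

Most of that loss is real. Take a linear bandit in dimension one, with $K/2$ arms at $0$ and $K/2$ arms at $1$. In every round, give weight $(1+\varepsilon)/K$ to each arm of the first group and $(1-\varepsilon)/K$ to each arm of the second. C-Tracking starts by pulling the whole first group. At that point it is $(1-\varepsilon)K/4$ informative pulls behind, although a rule that looks only at the two groups stays within one pull. We study the best error achievable by rules that use the structure.

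### 1.1. Structured tracking

Arm $k\in[K]$ has a known feature vector $x_k\in\mathbb R^n$, and the features are not all equal. We write $X=\{x_1,\dots,x_K\}$ and $P=\operatorname{conv}X$. Errors are measured in a norm $\|\cdot\|$ with unit ball $B$. The Euclidean norm is $|\cdot|$, and $h_C(\theta)=\max_{y\in C}\langle\theta,y\rangle$ is the support function of a compact set $C$.

In round $t\ge1$, **(1)** Nature reveals a probability vector $w_t$ on $[K]$, and **(2)** the rule pulls an arm $k_t$, chosen as a function of $w_1,\dots,w_t$. Let $W_t=\sum_{s\le t}w_s$, and let $N_t^k$ be the number of pulls of arm $k$. The error and the optimal error are
$$
z_t=\sum_{k=1}^K (W_t^k-N_t^k)\,x_k,
\qquad
\tau=\inf_{\text{rules}}\ \sup_{w_1,w_2,\dots}\ \sup_{t}\ \|z_t\| .
$$
The guarantee holds for all sequences, so $w_t$ may depend on past pulls and rewards. Translating $X$ does not change the game. We write $\delta=\max_{k,l}\|x_k-x_l\|$ for the size of one step.

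The game of Degenne, Shao & Koolen is the case of the canonical basis and the norm $\|\cdot\|_\infty$. For a linear bandit with arms $a_k\in\mathbb R^d$ we take $x_k=a_ka_k^\top$, and $z_t$ is the error on the design matrix.

### 1.2. Contributions

- We define a Cheeger constant $\Gamma$ of the pair $(P,B)$ and prove that $\Gamma/\ln K-\delta\le\tau\le2\Gamma$ for all features and all norms. The factor $2$ is optimal, and so is the order of the factor $\ln K$.
- We prove lower bounds for every feature set in general position. They determine the worst-case error in every norm up to an additive $1$.
- For linear bandits, we find the optimal operator norm error and the optimal head start up to universal constants. For semi-bandits, we obtain a bound that does not depend on the number of actions.

Our general upper bound proves that a rule exists. We do not show that this rule can be computed efficiently.

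### 1.3. Related work on tracking and rounding

Work on linear and combinatorial pure exploration tracks the arms individually, with errors that depend on the number of arms or on the support of the allocations (Degenne, Ménard, Shang & Valko, 2020; Jedra & Proutiere, 2020; Jourdan et al., 2021). Spectral rounding avoids this dependence for a design known in advance (Allen-Zhu et al., 2021).

Outside bandits, the unstructured game is the online chairman assignment problem, whose harmonic constant also appears in Coppersmith et al. (2011). The greedy rule for general features is called error diffusion. Its error is bounded by a constant that depends on the polytope (Adler et al., 2005; Bernstein et al., 2016). We take the language of invariant sets from that literature. The elementary bound $n$ of Section 2.2 rests on an identity of Schneider (1975), and is a relative of the bounds of Bárány & Grinberg (1981).

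Vector balancing gives bounds of square-root type offline (Banaszczyk, 1998; Dutta et al., 2026), or online against an oblivious opponent with a dependence on the horizon (Kulkarni et al., 2024). An adaptive opponent can force an error linear in the number of available vectors (Bárány, 1979). Our game escapes this obstruction because the rule may pull an arm outside the support of $w_t$.

The closest work in its hypothesis is that of Guo, Fang & Lu (2026). They obtain offline signings from a density $\rho$ for which $\max_k\int|\langle\nabla\rho,x_k\rangle|$ is small, using anisotropic Cheeger constants (Kawohl & Novaga, 2008). Our criterion moves the maximum inside the integral and yields an online guarantee, by a different proof. Guillen & Kobzar (2026) link mean curvature to another balancing game, in which the error grows like $\sqrt t$.

Two ideas in our proof come from complex geometry. Condition (2) below is a real form of the J-equation, written as an inequality (see Collins & Székelyhidi, 2017). Proposition 2 is modelled on the division theorem of Skoda (1972). We use no result from either theory.

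## 2. Algorithm and Results

We first restate the game as a question about Minkowski sums and see what no rule can avoid. We then construct rules.

### 2.1. Invariant Sets and Lower Bounds

A nonempty compact set $Q\subset\mathbb R^n$ is *invariant* if
$$
Q+P\subseteq Q+X .
$$
Every invariant set defines a rule.

> **Algorithm 1: $Q$-Tracking**
>
> **Require:** an invariant set $Q$ and a point $q_0\in Q$.
>
> For $t=1,2,\dots$:
> 1. Receive $w_t$ and set $y_t=q_{t-1}+\sum_k w_t^kx_k$.
> 2. Pull the first arm $k_t$ such that $y_t-x_{k_t}\in Q$.
> 3. Set $q_t=y_t-x_{k_t}$.

**Lemma 1.** *Algorithm 1 keeps $z_t\in Q-q_0$ for all $t$. Conversely, if a rule has bounded errors, the closure of the set of errors it can reach is invariant.*

*Proof.* Step 2 is possible because $y_t\in Q+P$, and $z_t=q_t-q_0$. For the converse, let $Q_0$ be the set of reachable errors. Nature can play any point of $P$ after any history, so $Q_0+P\subseteq Q_0+X$. Now take closures. ∎

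We call $X$ *simplicial* if $P$ has nonempty interior and each facet of $P$ contains exactly $n$ points of $X$. This holds when $K>n$ and no $n+1$ features lie on a hyperplane. Let $V$ denote the mixed volume.

**Theorem 1.** *Let $n\ge2$ and let $X$ be simplicial. The convex hull $\bar Q$ of any invariant set satisfies*

1. $V(\bar Q,P,\dots,P)\ge(n-1)\operatorname{vol}(P)$,
2. $\operatorname{vol}(\bar Q)^{1/n}\ge\frac ne\operatorname{vol}(P)^{1/n}$.

When the error is extreme in the direction normal to a facet, Nature can confine the rule to the vertices of that facet. The rule then faces a lattice rounding problem, which forces $\bar Q$ to have a large face in that direction. Mixed volumes add up these constraints over all facets. The proof is in Appendix B.1.

### 2.2. Carathéodory Tracking

The set $nP$ is always invariant. Indeed, by Carathéodory's theorem, any $y\in(n+1)P$ is a nonnegative combination of at most $n+1$ features with coefficients summing to $n+1$. Some feature $x_k$ has coefficient at least $1$, and then $y-x_k\in nP$. The resulting rule solves one linear program per round.

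For every simplicial $X$, this rule is almost optimal when errors are measured by $P$ itself. If a rule keeps its errors in a translate of $cP$, then Theorem 1 gives $c\ge n-1$. The same argument settles the worst case in any norm.

**Theorem 2.** *For every norm on $\mathbb R^n$ with $n\ge2$, the supremum of $\tau$ over finite sets $X\subset B$ with $0\in P$ lies in $[n-1,n]$.*

*Proof.* For the upper bound, take $Q=nP$ and $q_0=0$. For the lower bound, let $\varepsilon<1/2$ and choose $X\subset B$ in general position with $\operatorname{vol}(P)\ge(1-\varepsilon)\operatorname{vol}(B)$. Then $0\in P$, since $P$ does not fit in one half of $B$. A rule with error at most $R$ has an invariant set in $RB$. Theorem 1 and the monotonicity of mixed volumes give
$$
(n-1)\operatorname{vol}(P)\le V(RB,B,\dots,B)=R\operatorname{vol}(B).
$$
Let $\varepsilon\to0$. ∎

Thus even the Euclidean norm has worst-case error of order $n$, although a single allocation can be rounded with error $O(\sqrt n)$. To improve on $n$, we must use the fact that $P$ is often much smaller than $B$ in most directions.

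### 2.3. A Cheeger Constant

For a Lipschitz function $\rho\ge0$ with compact support, define
$$
J_P(\rho)=\int h_P(-\nabla\rho(y))\,dy=\int\max_k\langle-\nabla\rho(y),x_k\rangle\,dy .
$$
Our complexity measure is
$$
\Gamma=\inf\{J_P(\rho):\ \rho\text{ is a Lipschitz probability density on }\mathbb R^n\text{ vanishing outside }B\}. \tag{1}
$$
Since $\int\nabla\rho=0$, the functional $J_P$ is unchanged when $P$ is translated, and it is nonnegative. Dilating a density by a factor $R$ divides $J_P$ by $R$.

For the uniform density on a convex body $C$, the analogue of $J_P$ is the derivative at $s=0$ of $\operatorname{vol}(C+sP)/\operatorname{vol}(C)$. This is a ratio of perimeter to volume. For the invariant set $C=nP$ it equals $1$. We will show that any density with $J_P(\rho)<1$ yields an invariant set.

### 2.4. From Densities to Invariant Sets

Suppose for now that $P$ has nonempty interior. We smooth its support function by setting
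$$
f(\theta)=\ln\sum_k e^{\langle\theta,x_k\rangle}.
$$
A smooth function $g$ on $\mathbb R^n$ is a *certificate* for a compact convex set $Q$ if $g-h_Q$ is bounded, $\nabla^2g$ is positive definite everywhere, and
$$
\sup_{\theta}\ \operatorname{tr}\!\big(\nabla^2g(\theta)^{-1}\nabla^2f(\theta)\big)<1 . \tag{2}
$$
For example, $cf$ is a certificate for $cP$ whenever $c>n$.

**Finding a certificate.** Start from a set that carries a density of small variation. If the set has a cap that is too sharply curved, we can cut the cap off and still carry such a density. A minimal set therefore has no such cap. After a lift to dimension $n+1$, the absence of these caps gives condition (2).

**Proposition 1.** *If a Lipschitz density $\rho$ with compact support $S$ has $J_P(\rho)<1$, then some nonempty compact convex set $Q\subseteq\operatorname{conv}S$ has a certificate.*

**Finding an arm.** Given $y$ in the interior of $Q+P$, we need an arm with $y-x_k\in Q$. It suffices that $\exp(\langle y-x_k,\theta\rangle-g(\theta))$ be integrable. We write one Brascamp–Lieb inequality for each arm. Their right-hand sides add up to the trace in (2), and this prevents all $K$ integrals from diverging.

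**Proposition 2.** *A compact convex set that has a certificate is invariant.*

Both propositions are proved in Appendix A.

### 2.5. Main Result

**Theorem 3.** *For every finite feature set and every norm,*
$$
\frac{\Gamma}{\ln K}-\delta\ \le\ \tau\ \le\ 2\Gamma .
$$
*Moreover $\delta\le2\Gamma$, so that $\Gamma/\ln K\le\tau+\delta\le4\Gamma$.*

The proof is in Appendices A.3 and B.2. A truncated Gaussian density in (1) gives a bound that is easy to apply (Appendix C.1).

**Corollary 1.** *Let $G$ be a standard Gaussian vector in $\mathbb R^n$. Some rule guarantees, for all sequences and all $t$,*
$$
\|z_t\|\ \le\ 20\ \mathbb E\|G\|\ \cdot\ \mathbb E\max_k\langle G,x_k\rangle .
$$

## 3. Examples of Structures

The theorems of this section are proved in Appendix C.

**Linear.** For arms $a_1,\dots,a_K\in\mathbb R^d$ and $v\in\mathbb R^K$, let $\Sigma(v)=\sum_kv^ka_ka_k^\top$. When $|a_k|\le1$, C-Tracking can have operator norm error of order $K$, and Carathéodory tracking guarantees $O(d^2)$.

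**Theorem 4.** *If $|a_k|\le1$ for all $k$, some rule guarantees*
$$
\sup_t\|\Sigma(W_t)-\Sigma(N_t)\|_{\rm op}\le80\sqrt{d\min\{d,\ln K\}} .
$$
*There is a universal $c>0$ with the following property. For all $d\ge2$ and $K\ge81d^3$, some set of $K$ arms in the unit ball has $\tau\ge c\sqrt{d\min\{d,\ln K\}}$.*

With unit-variance Gaussian rewards, the information that counts $N$ gather under a parameter $\eta$ against a parameter $\eta'$ is $\frac12(\eta-\eta')^\top\Sigma(N)(\eta-\eta')$. After a short initial phase, tracking need not lose any of it.

**Theorem 5.** *For every finite set of arms in $\mathbb R^d$, there are a rule and an initial batch $N_{\rm init}\in\mathbb N^K$ of at most $81d^2$ pulls such that, for all sequences and all $t$,*
$$
\Sigma(N_{\rm init}+N_t)\succeq\Sigma(W_t).
$$
*For every $d\ge2$, there are arm sets for which any such batch has at least $d^2/6$ pulls.*

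The per-arm guarantee of C-Tracking calls for a batch of order $K\ln K$. If we first append a constant coordinate to the arms, our rule also keeps the regret of the pulls within $O(d^2\Delta_{\max})$ of that of $W_t$, where $\Delta_{\max}$ is the largest gap.

**Combinatorial.** In a semi-bandit, $x_k$ is the indicator vector of the items observed by action $k$.

**Theorem 6.** *Suppose that every $x_k$ lies in $[0,1]^n$ and has coordinate sum at most $m$. In the norm $\|\cdot\|_\infty$, for every $u>0$,*
$$
\tau\le2\Gamma\le u\Big(m+\frac n{e^u-1}\Big).
$$
*In particular $\tau\le2m\ln(1+n/m)$, whatever the number of actions.*

**Unstructured.** Take $m=1$ and $u=\ln(1+n\ln n)$. Then $\tau\le2\Gamma\le(1+o(1))\ln n$ for *every* finite set of probability vectors in $\mathbb R^n$. For the canonical basis, Degenne, Shao & Koolen (2020, Appendix B) show that $\tau\ge\sum_{j=2}^n1/j$. We therefore recover their leading constant, and the factor $2$ in Theorem 3 cannot be lowered.

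**Product.** For $X=\{0,1\}^n$ and the norm $\|\cdot\|_\infty$, rounding each coordinate separately gives $\tau+\delta\le3/2$. On the other hand, every density in (1) has $J_P(\rho)=\frac12\sum_i\int|\partial_i\rho|\ge n/2$, by inequality (6) below. Since $\ln K=n\ln2$, the factor $\ln K$ in Theorem 3 has the right order.

**Arbitrary structures.** Let $\mathcal F\subset\mathbb R^K$ be a bounded family of test vectors, such as the vectors of per-arm divergences between two instances of a structure. Apply Corollary 1 to the canonical basis and the norm $\sup_{\phi\in\mathcal F}|\langle\phi,z\rangle|+\varepsilon|z|$, with $\varepsilon$ small. This gives a rule with
$$
\sup_t\ \sup_{\phi\in\mathcal F}|\langle\phi,W_t-N_t\rangle|\le30\sqrt{\ln K}\ \mathbb E\sup_{\phi\in\mathcal F}|\langle\phi,G\rangle| .
$$
Up to a factor $O(\sqrt{\ln K})$, the rounding errors cancel as if they were independent across arms, even though Nature is adaptive.

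## 4. Open Questions in Structured Tracking

The main question is computational. Algorithm 1 needs only a membership test for $Q$, and our set $Q$ is convex, but Proposition 1 does not say how to compute it. We do not know a polynomial-time rule that attains the rate of Theorem 4.

Our lower bounds allow Nature unlimited time. The optimal error at a fixed horizon may be smaller. This matters in regret minimisation, where the number of exploration rounds is only logarithmic in the horizon.

Finally, our results concern the tracking step alone. The confidence thresholds and the per-arm estimates of structure adaptive algorithms still contribute terms that grow with $K$.

## A. Upper Bound Proof

In Sections A.1 and A.2, $P$ has nonempty interior. Let $p_k(\theta)=e^{\langle\theta,x_k\rangle-f(\theta)}$. Then $\nabla f=\sum_kp_kx_k$ and $\nabla p_k=p_k(x_k-\nabla f)$. The Hessian of $f$ is
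$$
H=\sum_kp_k(x_k-\nabla f)(x_k-\nabla f)^\top=\frac12\sum_{k,l}p_kp_l(x_k-x_l)(x_k-x_l)^\top\succ0 . \tag{3}
$$

### A.1. Proof of Proposition 1

Fix $\kappa$ with $J_P(\rho)<\kappa<1$.

**Lifting.** Define
$$
\pi(\theta)=\big(\nabla f(\theta),\ f(\theta)-\langle\theta,\nabla f(\theta)\rangle\big)\in\mathbb R^{n+1},
$$
and let $\hat P$ be the closed convex hull of $\pi(\mathbb R^n)$. The last coordinate of $\pi(\theta)$ is the entropy of $p(\theta)$, so $\hat P\subseteq P\times[0,\ln K]$. By convexity of $f$, we have $\langle\pi(\theta'),(\theta,1)\rangle\le f(\theta)$, with equality at $\theta'=\theta$. Hence
$$
h_{\hat P}(\theta,1)=\langle\pi(\theta),(\theta,1)\rangle . \tag{4}
$$

**A minimal set.** For a Lipschitz function $\sigma\ge0$ with compact support in $\mathbb R^{n+1}$, put
$$
\mathcal E(\sigma)=J_{\hat P}(\sigma)-\kappa\int\sigma .
$$
Call a compact set *rich* if every open set containing it contains the support of some $\sigma$ with $\mathcal E(\sigma)<0$. The empty set is not rich.

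Let $\chi$ be the triangular density on $[-M,M]$. The density $\sigma(y,s)=\rho(y)\chi(s)$ satisfies $J_{\hat P}(\sigma)\le J_P(\rho)+2\ln(K)/M$. So $S\times[-M,M]$ is rich for large $M$.

An open set that contains the intersection of a chain of compact sets contains a member of the chain. The intersection of a chain of rich sets is therefore rich. By Zorn's lemma, there is a minimal rich set $E\subseteq S\times[-M,M]$.

Let $Q\subseteq\operatorname{conv}S$ be the convex hull of the projection of $E$ on $\mathbb R^n$, and set
$$
g_0(\theta)=\max_{(y,s)\in E}\ \langle\theta,y\rangle+s .
$$
This function is convex and Lipschitz, and $|g_0-h_Q|\le M$. By Alexandrov's theorem, it has a second-order Taylor expansion at almost every point. Let $A(\theta)\succeq0$ be the Hessian in that expansion.

**Claim.** At every such point $\theta_0$, we have $A(\theta_0)\succ0$ and $\operatorname{tr}(A(\theta_0)^{-1}H(\theta_0))\le\kappa$.

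Write $A=A(\theta_0)$. Since $H(\theta_0)\succ0$, it suffices to prove that $\operatorname{tr}(CH(\theta_0))\le\kappa$ for $C=(A+\varepsilon I)^{-1}$ and every $\varepsilon>0$. Suppose that this fails for some $\varepsilon$. We will find a smaller rich set.

**Isolating a cap.** Let $(y_0,s_0)\in E$ attain the maximum defining $g_0(\theta_0)$. Then $y_0$ is a subgradient, so $y_0=\nabla g_0(\theta_0)$. With $u=y-y_0$, define
$$
\vartheta(y)=\theta_0+Cu,\qquad \psi(y,s)=s-s_0+\langle\theta_0,u\rangle+\tfrac12u^\top Cu .
$$
Note that $\nabla\psi=(\vartheta(y),1)$. For $(y,s)\in E$, the Taylor expansion gives
$$
s+\langle\vartheta(y),y\rangle\le g_0(\vartheta(y))=s_0+\langle\vartheta(y),y_0\rangle+\tfrac12u^\top CACu+o(|u|^2).
$$
Since $CAC=C-\varepsilon C^2$, this rearranges to
$$
\psi(y,s)\le-\tfrac\varepsilon2|Cu|^2+o(|u|^2)\qquad\text{on }E,
$$
where the remainder does not depend on $s$.

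The smooth vector field $v(y,s)=\pi(\vartheta(y))$ takes values in $\hat P$. Its divergence is $\operatorname{tr}(CH(\vartheta(y)))$, which exceeds $\kappa$ at $y_0$. We can thus choose $r,\eta>0$ such that

- $\operatorname{div}v\ge\kappa$ whenever $|u|\le r$, and
- $E$ is disjoint from the closed set $F=\{|u|=r,\ \psi\ge-2\eta\}$.

The cap is the open set $U=\{|u|<r,\ \psi>-\eta\}$. It contains $(y_0,s_0)$.

**Removing the cap.** Let $O$ be an open set containing $E\setminus U$. Then $(O\cup U)\setminus F$ is open and contains $E$. It therefore contains the support of some $\sigma$ with $\mathcal E(\sigma)<0$.

Choose a smooth nondecreasing function $\beta$ that equals $0$ on $(-\infty,-2\eta]$ and $1$ on $[-\eta,\infty)$. Let $\zeta=\beta(\psi)\mathbf 1\{|u|<r\}$. This function is smooth outside $F$ and equals $1$ on $U$. Hence $\sigma'=(1-\zeta)\sigma$ is nonnegative, Lipschitz and supported in $O$.

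Outside $F$, the gradient $\nabla\zeta$ is a nonnegative multiple of $(\vartheta(y),1)$. By (4), $h_{\hat P}(\nabla\zeta)=\langle v,\nabla\zeta\rangle$. Subadditivity of $h_{\hat P}$ and integration by parts give
$$
\begin{aligned}
J_{\hat P}(\sigma')
&\le\int(1-\zeta)h_{\hat P}(-\nabla\sigma)+\int\sigma\langle v,\nabla\zeta\rangle\\
&=\int(1-\zeta)h_{\hat P}(-\nabla\sigma)+\int\zeta\langle v,-\nabla\sigma\rangle-\int\zeta\sigma\operatorname{div}v\\
&\le J_{\hat P}(\sigma)-\kappa\int\zeta\sigma .
\end{aligned}
$$
The last line uses $v\in\hat P$ and the bound on the divergence. It follows that $\mathcal E(\sigma')\le\mathcal E(\sigma)<0$. So $E\setminus U$ is rich, which contradicts the minimality of $E$ and proves the claim.

**Smoothing.** Let $\xi$ be a smooth probability density supported in the Euclidean ball of radius $\alpha$, and let $g=g_0*\xi$. Then $g$ is smooth and $g-h_Q$ is bounded. The symmetric second difference quotients of $g_0$ in a direction $b$ are nonnegative and converge almost everywhere to $b^\top Ab$. Fatou's lemma gives $\nabla^2g\succeq A*\xi\succ0$.

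Let $D$ be the Euclidean diameter of $X$. Since $|\nabla\ln p_k|\le D$, formula (3) shows that $H(\theta)\preceq e^{2D\alpha}H(\theta')$ when $|\theta-\theta'|\le\alpha$. The map $A\mapsto\operatorname{tr}(A^{-1}H(\theta))$ is convex and decreasing on positive definite matrices. By Jensen's inequality and the claim,
$$
\operatorname{tr}\big(\nabla^2g(\theta)^{-1}H(\theta)\big)\le\int\operatorname{tr}\big(A(\theta')^{-1}H(\theta)\big)\,\xi(\theta-\theta')\,d\theta'\le e^{2D\alpha}\kappa .
$$
This is less than $1$ for small $\alpha$, so $g$ is a certificate for $Q$. ∎

### A.2. Proof of Proposition 2

We use the following inequality of Brascamp & Lieb (1976, Theorem 4.1). Let $\Phi$ be smooth and strongly convex, let $d\nu=e^{-\Phi}d\theta$, and let $\phi$ be smooth and bounded. Then
$$
\int\phi^2d\nu-\frac{(\int\phi\,d\nu)^2}{\nu(\mathbb R^n)}\le\int\nabla\phi^\top(\nabla^2\Phi)^{-1}\nabla\phi\,d\nu .
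$$

Let $g$ be a certificate for $Q$, and let $\kappa<1$ be the supremum in (2). Fix $y$ in the interior of $Q+P$. For $\varepsilon\ge0$, define
$$
d\mu=e^{\langle y,\theta\rangle-g(\theta)-f(\theta)-\varepsilon|\theta|^2/2}d\theta,
\qquad
d\nu_k=e^{\langle y-x_k,\theta\rangle-g(\theta)-\varepsilon|\theta|^2/2}d\theta .
$$
Denote their total masses by $m(\varepsilon)$ and $Z_k(\varepsilon)$. Note that $p_k\,d\nu_k=d\mu$ for every $k$. The function $g+f-h_{Q+P}$ is bounded and $y$ is an interior point, so $m(0)<\infty$.

For $\varepsilon>0$, apply the inequality to $\nu_k$ and $\phi=p_k$. Using $(\nabla^2g+\varepsilon I)^{-1}\preceq(\nabla^2g)^{-1}$, we get
$$
\int p_k\,d\mu-\frac{m(\varepsilon)^2}{Z_k(\varepsilon)}\le\int p_k\,(x_k-\nabla f)^\top(\nabla^2g)^{-1}(x_k-\nabla f)\,d\mu .
$$
Sum over $k$. By (2) and (3), the right-hand sides add up to at most $\kappa m(\varepsilon)$. Therefore
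$$
\sum_k\frac1{Z_k(\varepsilon)}\ge\frac{1-\kappa}{m(\varepsilon)}\ge\frac{1-\kappa}{m(0)}>0 .
$$
Let $\varepsilon\to0$. By monotone convergence, $Z_k(0)<\infty$ for some $k$.

If $y-x_k$ were outside $Q$, we would have $\langle y-x_k,\theta\rangle>h_Q(\theta)$ on a nonempty open cone, and $Z_k(0)$ would be infinite. So $y\in Q+X$. The closed set $Q+X$ thus contains the interior of the convex body $Q+P$, and hence all of it. ∎

### A.3. Proof that $\tau\le2\Gamma$

Translate $X$ so that $0\in X$, and let $L$ be its span. For $R>\Gamma$, dilation gives a Lipschitz density $\rho$ supported in $RB$ with $J_P(\rho)<1$.

The integrand of $J_P$ involves only derivatives along $L$. By Fubini's theorem, the restriction $\rho'$ of $\rho$ to some coset of $L$ satisfies $J_P(\rho')<\int\rho'$, with both integrals taken over that coset. In particular $\rho'\ne0$, so we can normalise it.

The polytope $P$ has nonempty interior in $L$, and translates of invariant sets are invariant. Propositions 1 and 2, applied in $L$, therefore give an invariant set $Q\subseteq RB$. Algorithm 1 keeps $z_t\in Q-q_0\subseteq2RB$. ∎

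## B. Lower Bound Proofs

### B.1. Proof of Theorem 1

For a compact set $C$ and a unit vector $\theta$, let $C_\theta$ be the set of maximisers of $\langle\theta,\cdot\rangle$ on $C$. We use the following facts (Schneider, 2014, Chapters 5 and 7). Mixed volumes of compact convex sets are monotone and translation invariant, and $V(C,\dots,C)=\operatorname{vol}(C)$. They have the representation
$$
V(C_1,\dots,C_n)=\frac1n\int h_{C_1}\,dS(C_2,\dots,C_n;\cdot), \tag{5}
$$
where $S$ is a nonnegative measure on the sphere. Its mass at $\theta$ is the $(n-1)$-dimensional mixed volume of the faces $(C_2)_\theta,\dots,(C_n)_\theta$. If $C_2=\dots=C_n$ is a polytope, the measure is carried by its facet normals. Finally, Minkowski's inequality states that $V(C,P,\dots,P)\ge\operatorname{vol}(C)^{1/n}\operatorname{vol}(P)^{1-1/n}$.

**Each face covers a lattice.** Let $Q$ be invariant, and let $F$ be a facet of $P$ with outer unit normal $\theta=\theta_F$. For $q\in Q_\theta$ and $a\in F$, write $q+a=q'+x$ with $q'\in Q$ and $x\in X$. The inner product of this point with $\theta$ is $h_Q(\theta)+h_P(\theta)$, which forces $q'\in Q_\theta$ and $x\in F$. Hence
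$$
Q_\theta+F\subseteq Q_\theta+(X\cap F).
$$
Translate $F$ and $Q_\theta$ into $\theta^\perp$. Since $X$ is simplicial, we can choose coordinates in which $X\cap F$ consists of $0$ and the canonical basis of $\mathbb R^{n-1}$. Iterating the inclusion shows that $Q_\theta+\mathbb Z^{n-1}$ contains a translate of $jF$ for every integer $j\ge1$. It therefore contains a unit cube, so
$$
Q_\theta+\mathbb Z^{n-1}=\mathbb R^{n-1}.
$$

This has two consequences. First, $Q_\theta$ has volume at least $1$ in these coordinates, while $F$ has volume $1/(n-1)!$. So
$$
\operatorname{vol}_{n-1}(\bar Q_\theta)\ge(n-1)!\operatorname{vol}_{n-1}(F).
$$

Second, let $b+cF$ be the smallest positive homothet of $F$ containing $Q_\theta$. For $\varepsilon\in(0,1)$, some $y\in Q_\theta$ is congruent to $b+(1-\varepsilon)(1,\dots,1)$ modulo $\mathbb Z^{n-1}$. The coordinates of $y-b$ are nonnegative, hence at least $1-\varepsilon$, and their sum is at most $c$. Thus $c\ge n-1$. Every facet of $b+cF$ touches $Q_\theta$, so formula (5) in dimension $n-1$ gives
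$$
V_{n-1}(\bar Q_\theta,F,\dots,F)=c\operatorname{vol}_{n-1}(F)\ge(n-1)\operatorname{vol}_{n-1}(F).
$$

**Summing over facets.** Translate $P$ and $Q$ so that both contain $0$. Their support functions are then nonnegative, so keeping only the facet normals of $P$ in (5) gives a lower bound. Mixed volumes are symmetric, and we obtain the first statement:
$$
V(P,\bar Q,P,\dots,P)\ge\frac{n-1}n\sum_Fh_P(\theta_F)\operatorname{vol}_{n-1}(F)=(n-1)\operatorname{vol}(P).
$$
In the same way,
$$
\operatorname{vol}(\bar Q)\ge\frac{(n-1)!}n\sum_Fh_{\bar Q}(\theta_F)\operatorname{vol}_{n-1}(F)=(n-1)!\,V(\bar Q,P,\dots,P)>0 .
$$
Minkowski's inequality now yields
$$
\big(\operatorname{vol}(\bar Q)/\operatorname{vol}(P)\big)^{(n-1)/n}\ge(n-1)!\ge(n/e)^{n-1},
$$
which is the second statement. ∎

### B.2. The Remaining Inequalities of Theorem 3

The next lemma lets us use discontinuous functions in (1).

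**Lemma 2.** *Let $\phi\ge0$ be a bounded Borel function that vanishes outside a translate of $RB$, with $\int\phi>0$. Suppose that, as $s\downarrow0$,*
$$
\int\max_k\phi(y-sx_k)\,dy\le(1+\kappa s+o(s))\int\phi .
$$
*Then $\Gamma\le R\kappa$.*

*Proof.* Let $\rho=\phi*\xi$, where $\xi$ is a smooth density supported in $\varepsilon B$. We have $\max_k\rho(\cdot-sx_k)\le(\max_k\phi(\cdot-sx_k))*\xi$. By dominated convergence,
$$
J_P(\rho)=\lim_{s\downarrow0}\frac1s\int\Big(\max_k\rho(y-sx_k)-\rho(y)\Big)dy\le\kappa\int\rho .
$$
Normalising, translating and rescaling $\rho$ gives $\Gamma\le(R+\varepsilon)\kappa$. Let $\varepsilon\to0$. ∎

**Proof that $\Gamma\le(\tau+\delta)\ln K$.** Assume $0\in X$, so that $P\subseteq\delta B$, and let $R>\tau$. By Lemma 1, some invariant set lies in a ball of radius less than $R$. Adding a small ball to it preserves invariance. We obtain an invariant set $Q\subseteq RB$ of positive volume.

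The function $m(s)=\operatorname{vol}(Q+sP)$ is nondecreasing, and invariance gives $m(1)\le Km(0)$. So $\ln m$ is differentiable almost everywhere, with $\int_0^1(\ln m)'\le\ln K$. Choose $s_0\in(0,1)$ such that $m'(s_0)\le m(s_0)\ln K$.

Let $\phi$ be the indicator of $Q+s_0P\subseteq(R+\delta)B$. Then $\int\max_k\phi(y-sx_k)\,dy\le m(s_0+s)$. Lemma 2 gives $\Gamma\le(R+\delta)\ln K$. ∎

**Proof that $\delta\le2\Gamma$.** Let $\rho$ be a density as in (1), and let $v\in\mathbb R^n$. Choose $b$ of dual norm $1$ with $\langle b,v\rangle=\|v\|$. Integration by parts gives
$$
\|v\|=-\int\langle b,y\rangle\langle\nabla\rho(y),v\rangle\,dy\le\int|\langle\nabla\rho,v\rangle| . \tag{6}
$$
For any two arms, $h_P(\theta)\ge\frac12\langle\theta,x_k+x_l\rangle+\frac12|\langle\theta,x_k-x_l\rangle|$. Take $\theta=-\nabla\rho$ and integrate to get $J_P(\rho)\ge\frac12\|x_k-x_l\|$. ∎

## C. Proofs for the Examples

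### C.1. Proof of Corollary 1

Let $\ell=\mathbb E\|G\|$ and $\omega=\mathbb E\,h_P(G)$. Translating $X$ does not change $\omega$, so assume $0\in X$. Then $h_P\ge0$.

For every $b$ of dual norm $1$, we have $\ell\ge\mathbb E|\langle G,b\rangle|=\sqrt{2/\pi}\,|b|$. Also $\omega\ge\mathbb E\langle G,x_k\rangle_+=|x_k|/\sqrt{2\pi}$. Together these give $\|x_k\|\le\pi\ell\omega$.

Let $\gamma$ be the standard Gaussian density, and let $\rho(y)=\gamma(y)(3\ell-\|y\|)_+$. Then $\int\rho\ge2\ell$. Almost everywhere on $3\ell B$,
$$
-\nabla\rho(y)=\gamma(y)\big((3\ell-\|y\|)\,y+\nabla\|y\|\big).
$$
The gradient of the norm has dual norm $1$. Hence $J_P(\rho)\le3\ell\omega+\max_k\|x_k\|\le(3+\pi)\ell\omega$.

After normalising and rescaling, $\Gamma\le\frac32(3+\pi)\ell\omega<10\ell\omega$. Theorem 3 gives $\tau<20\ell\omega$. ∎

### C.2. Proof of Theorem 4

We work in the space of symmetric matrices with the Frobenius inner product. Its dimension is $n=d(d+1)/2$, and we write $B_{\rm F}$ for its Euclidean unit ball. We use three standard facts (Vershynin, 2018, Chapters 4 and 7; Schneider, 2014, Chapter 10).

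- A $d\times d$ matrix $Y$ with independent standard Gaussian entries has $\mathbb E\|Y\|_{\rm op}\le2\sqrt d$.
- The unit sphere of $\mathbb R^j$ has a $\frac14$-net of at most $9^j$ points. For symmetric $M$, the maximum of $|a^\top Ma|$ over such a net is at least $\frac12\|M\|_{\rm op}$.
- Every compact convex $P\subset\mathbb R^n$ has $\operatorname{vol}(P-P)\le4^n\operatorname{vol}(P)$ (Rogers–Shephard).

**Upper bound.** A standard Gaussian in this space is $G=(Y+Y^\top)/2$, so $\mathbb E\|G\|_{\rm op}\le2\sqrt d$. Each $a_k^\top Ga_k$ is a centred Gaussian with variance at most $1$, and is at most $\|G\|_{\rm op}$. Thus
$$
\mathbb E\max_ka_k^\top Ga_k\le\min\{2\sqrt d,\sqrt{2\ln K}\}.
$$
Apply Corollary 1.

**Lower bound.** Let $b=\min\{d,\lfloor\log_{81}(K/(2d^2))\rfloor\}$. Since $K/(2d^2)\ge\max\{81,K^{1/3}\}$, we have $b\ge1$ and $b\ge\min\{d,\frac16\log_{81}K\}$.

Split the $d$ coordinates into $m=\lceil d/b\rceil\le2d/b$ blocks of size at most $b$. For each ordered pair of blocks, possibly equal, let $I$ be their union. Include as arms a $\frac14$-net of the unit sphere of $\mathbb R^I$. This uses at most $d^281^b\le K/2$ arms. Place the remaining arms at $0$.

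Every entry of a symmetric matrix $M$ belongs to one of the submatrices $M_{II}$. Therefore
$$
\|M\|_{\rm F}\le m\sqrt{2b}\,\max_I\|M_{II}\|_{\rm op}\le\frac{4\sqrt2\,d}{\sqrt b}\max_k|a_k^\top Ma_k| .
$$
Since $0\in P$, this shows that $P-P\supseteq rB_{\rm F}$ with $r=\sqrt b/(4\sqrt2\,d)$. So $\operatorname{vol}(P)^{1/n}\ge\frac r4\operatorname{vol}(B_{\rm F})^{1/n}$.

The matrices $aa^\top$ affinely span the space. Affine dependence of $n+1$ of them is thus a nontrivial polynomial condition on the arms. An arbitrarily small perturbation of the arms within the unit ball makes $X$ simplicial, and changes $\operatorname{vol}(P)$ by arbitrarily little.

A rule with error at most $R$ has an invariant set in $R\sqrt d\,B_{\rm F}$. By Theorem 1, $R\sqrt d\ge(1-\varepsilon)\frac ne\cdot\frac r4$, where $\varepsilon>0$ is as small as we wish. Since $n\ge d^2/2$, this gives $R\ge\sqrt{db}/125$. ∎

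### C.3. Proof of Theorem 5

**Upper bound.** We may assume that the arms span $\mathbb R^d$. The Kiefer–Wolfowitz theorem (Lattimore & Szepesvári, 2020, Theorem 21.1) provides a probability vector $v$, supported on at most $d(d+1)/2$ arms, with $a_k^\top\Sigma(v)^{-1}a_k\le d$ for all $k$.

Change coordinates so that $\Sigma(v)=I/d$. Then $|a_k|\le1$, and the rule of Theorem 4 ensures
$$
\Sigma(W_t)-\Sigma(N_t)\preceq80d\,I=\Sigma(80d^2v).
$$
Take $N_{\rm init}^k=\lceil80d^2v^k\rceil$. This batch has at most $81d^2$ pulls.

**Regret.** Suppose that a constant coordinate has been appended, and let $d$ now denote the dimension of the span of the extended arms. In the coordinates above, there are vectors $b,b'$ such that $\langle b,a_k\rangle=\Delta^k$ is the gap of arm $k$ and $\langle b',a_k\rangle=1$. Since $\Sigma(v)=I/d$, we have $|b|^2\le d\Delta_{\max}^2$ and $|b'|^2=d$. So
$$
\Big|\sum_k(W_t^k-N_t^k)\Delta^k\Big|=|b^\top z_tb'|\le80d^2\Delta_{\max}.
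$$
The initial batch adds at most $81d^2\Delta_{\max}$.

**Lower bound.** Take arms on the unit sphere. Their features lie in
$$
\mathcal S=\{M\succeq0:\operatorname{tr}M=1\},
$$
a convex body of dimension $n'=d(d+1)/2-1\ge d^2/2$. Volumes below are $n'$-dimensional.

The body $\mathcal S$ is the convex hull of all $aa^\top$ with $|a|=1$. A fine net therefore makes $\operatorname{vol}(P)/\operatorname{vol}(\mathcal S)$ as close to $1$ as we wish. After a small perturbation on the sphere, any $n'+1$ features are linearly independent. Then $X$ is simplicial in the hyperplane of trace one.

Suppose that a batch of $n_0$ pulls suffices. Every reachable error has trace zero and satisfies $z_t\preceq\Sigma(N_{\rm init})$. It thus belongs to the compact convex set $\Sigma(N_{\rm init})-n_0\mathcal S$. By Lemma 1 and Theorem 1,
$$
n_0\ge\frac{n'}e\left(\frac{\operatorname{vol}(P)}{\operatorname{vol}(\mathcal S)}\right)^{1/n'} .
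$$
Since $2e<6$, this is at least $d^2/6$ for a fine enough net. ∎

### C.4. Proof of Theorem 6

Let $\phi(y)=\prod_{i=1}^ne^{-y_i}\mathbf 1\{0\le y_i\le u\}$. It vanishes outside a translate of $\frac u2B$. For every $k$ and $s>0$,
$$
\phi(y-sx_k)\le e^{sm}\prod_{i=1}^ne^{-y_i}\mathbf 1\{0\le y_i\le u+s\}.
$$
The right-hand side does not depend on $k$. Its integral, divided by $\int\phi$, is
$$
e^{sm}\left(\frac{1-e^{-u-s}}{1-e^{-u}}\right)^n=1+s\Big(m+\frac n{e^u-1}\Big)+o(s).
$$
Lemma 2 gives $2\Gamma\le u\big(m+n/(e^u-1)\big)$, and Theorem 3 gives $\tau\le2\Gamma$. For the last statement, take $u=\ln(1+n/m)$. ∎
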